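# On the Limits of Accelerating L-BFGS with Second-Order Information and Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Rong, Takáč and Huang proposed a stochastic L-BFGS method that builds its curvature pairs from Hessian- or Fisher-vector products and applies them to a momentum gradient. This paper measures how much the pairs can gain over SGD on least-squares problems where every pair is exact. We construct a problem with condition number $\kappa$ on which the method, with momentum $\beta$ and any memory $m$ below a ninth of the dimension, behaves like SGD with condition number $\beta+(1-\beta)\kappa$. Without momentum it gains nothing, even in the leading constant. We then solve the high-dimensional dynamics for every finite spectrum, when the initial matrix is small. The method becomes a Levenberg–Marquardt iteration with an explicit damping, and the sharp bound on its speed-up over SGD is $(1+\beta^{2m-1})/(1-\beta^{2m-1})$. In this regime each stored pair beyond the first slows it down.

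## 1 Introduction

We study the finite-sum problem

$$\min_{w\in\mathbb R^d}\ F(w)=\tfrac1n\textstyle\sum_{i=1}^n f_i(w),\tag{1}$$

with minimizer $w^*$ and optimal value $F^*$. The methods of interest move along a stochastic gradient estimate multiplied by a matrix $H_k$ and a constant learning rate $\alpha$.

The choice $H_k=I$ gives SGD, and the inverse Hessian gives a stochastic Newton method. On a strongly convex quadratic with persistent noise, both need on the order of $\varepsilon^{-1}\log(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$. Their constants, however, can differ by the condition number $\kappa$. Recovering part of this factor cheaply is a main motivation for stochastic quasi-Newton methods [2, Section 6.2.1].

Several stochastic versions of L-BFGS have been developed [3, 4, 5]. Byrd et al. [4] formed curvature pairs from Hessian-vector products, and adaQN [6] combined Fisher-vector products with an adaptive diagonal initial matrix. The methods LBFGS-H and LBFGS-F of Liu et al. [1] form such a pair at every step, allow a general initial matrix, and use momentum in their implementation. The guarantees for these methods use only eigenvalue bounds on $H_k$, so they show no advantage over SGD. Even the improved bounds of [7] have a ratio of order $(m+1)\kappa^{m+1}$.

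Existing lower bounds do not say whether the analysis or the algorithm is at fault. The loss floor in [8] comes from noise in the pairs. The results of [9, 10] show that scalar momentum need not improve on SGD, but they involve no curvature pairs. The oracle itself is no obstacle: matrix momentum [11, 12] attains the asymptotic covariance of stochastic Newton on linear problems with one Hessian-vector product per step.

**Our contributions.** We analyze the actual trajectory of the method of [1] when its second-order information is exact. To our knowledge, these are the first results that identify the speed-up of a stochastic L-BFGS method under persistent noise.

- We give a problem on which the method tracks SGD with condition number $\beta+(1-\beta)\kappa$, and we prove the corresponding lower bound over all constant learning rates (Theorem 1). The dimension is linear in $m$ and independent of $\kappa$ and $\varepsilon$.
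- For $\beta=0$, the case analyzed in [1], we show that in high dimension the pairs give no gain for any finite spectrum, memory or scale of the initial matrix (Theorem 2a).
- For $\beta>0$ and a small initial matrix, we find the effective preconditioner and the exact leading constant of the complexity (Theorem 2b). Momentum and pairs together can approach Newton's constant, and the best memory is $m=1$.

## 2 The Algorithm

This section recalls the method, rewrites it in convenient coordinates, and defines the measure of acceleration.

### 2.1 Limited-memory BFGS with Momentum

Fix a memory $m\ge1$, a momentum $\beta\in[0,1)$ and an initial matrix $H^0\succ0$.

> **Algorithm 1** (LBFGS-H/F [1], with a fixed initial matrix). Set $p_{-1}=0$. For $k=0,1,\dots$:
>
> 1. Draw a batch $S_k$. Set $g_k=\nabla F^{S_k}(w_k)$ and $p_k=\beta p_{k-1}+(1-\beta)g_k$.
> 2. Compute $u_k=H_kp_k$, where $H_k$ is obtained from $H^0$ by BFGS updates with the latest $m_k=\min(m,k)$ pairs, oldest first.
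> 3. Set $w_{k+1}=w_k-\alpha\hat u_k$, where $\hat u_k=u_k/(1-\beta^{k+1})$.
> 4. Store $s_k=w_{k+1}-w_k$ and $y_k=\mathcal B^{S_k}s_k$, where $\mathcal B^{S_k}$ is the batch Hessian or Fisher matrix.

A zero pair leaves the matrix unchanged.

### 2.2 Exact Second-Order Information

**Assumption 1.** We have $f_i(w)=\frac12\|A^{1/2}w-z_i\|^2$ with $A\succ0$. The batches are independent uniform subsets of size $b$.

Every batch Hessian and Fisher matrix then equals $A$. The two variants coincide, and the assumptions of the strongly convex analysis in [1] hold.

From now on we use the coordinates $x=A^{1/2}(w-w^*)$, keeping the names $g_k,p_k,u_k,H_k$ for the transformed objects. Then

$$F-F^*=\tfrac12\|x\|^2,\qquad g_k=x_k+\xi_k,\qquad y_k=s_k,$$

where the $\xi_k$ are i.i.d. with mean zero. The initial matrix becomes $M^0=A^{1/2}H^0A^{1/2}$.

Put $\nu_k=u_k/\|u_k\|$, or $\nu_k=0$ if $u_k=0$, and let $Q_k=I-\nu_k\nu_k^T$. A BFGS update takes its classical projection form $H-I\mapsto Q_k(H-I)Q_k$. Hence

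$$H_k=I-R_k^TR_k+R_k^TM^0R_k,\qquad R_k=Q_{k-m_k}\cdots Q_{k-1}.\tag{2}$$

### 2.3 Measuring Acceleration

Let $K(\varepsilon)$ be the least $k$ for which some $\alpha>0$ gives $\mathbb E[F(w_k)-F^*]\le\varepsilon$. With $N=\mathbb E\|\xi_k\|^2$, define the *effective condition numbers* $\underline\kappa$ and $\overline\kappa$ as the lower and upper limits of

$$\frac{8\varepsilon K(\varepsilon)}{N\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0 .$$

The benchmark is preconditioned SGD,

$$\bar x_{k+1}=\bar x_k-\alpha P(\bar x_k+\xi_k),\qquad \bar x_0=x_0 .\tag{3}$$

If $x_0$ has a component in the lowest eigenspace of $P$, both limits equal $\mathbb E\langle\xi_k,P\xi_k\rangle/(\lambda_{\min}(P)N)$ by Lemma 4. Stochastic Newton is the case $P=I$ and has value $1$.

## 3 Convergence Analysis

We first give a lower bound in a fixed dimension, and then exact formulas in high dimension. The proofs are in Appendix B.

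### 3.1 Finite-Dimensional Case

Let $\kappa>1$ and $d=n+1$, with standard basis $e_0,\dots,e_n$. Consider the instance

$$A=\operatorname{diag}(1/\kappa,1,\dots,1),\quad z_i=e_i,\quad H^0=I,\quad n\ge\max\Big\{9m,\ \frac{4b}{1-\beta}\Big\}.\tag{4}$$

Here $M^0=I-\theta e_0e_0^T$ with $\theta=1-1/\kappa$. The initial matrix is exact in all directions but one, and a single pair along $e_0$ would give Newton's matrix. The next lemma shows that, near the solution, the stored steps stay almost orthogonal to $e_0$.

Let $\mathcal F_k=\sigma(S_0,\dots,S_k)$, and define

$$v_k=R_k^Te_0,\qquad \tilde v_k=v_k-e_0,\qquad r_k=\langle v_k,p_k\rangle,$$

with $r_{-1}=0$ and $v_{-1}=e_0$.

**Lemma 1.** *On instance (4), $H_k=I-\theta v_kv_k^T$ and*

$$r_k=\beta\theta\langle v_k,v_{k-1}\rangle r_{k-1}+(1-\beta)\big(\langle v_k,x_k\rangle+\langle\tilde v_k,\xi_k\rangle\big).\tag{5}$$

*There are $C$ and $\varrho<1$, independent of $\alpha$ and $x_0$, such that every random time $\tau\le\infty$ with $\{k<\tau\}\in\mathcal F_{k-1}$ for all $k$ satisfies*

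$$\mathbb E\big[(r_k^2+\|\tilde v_k\|^2)1_{k<\tau}\big]\le C\sum_{j\le k}\varrho^{k-j}\,\mathbb E\big[\|x_j\|^21_{j<\tau}\big].\tag{6}$$

With this estimate we can follow the whole trajectory.

**Theorem 1.** *Consider instance (4) with $x_0=\ell e_0$, and let $\kappa_\beta=\beta+(1-\beta)\kappa$. For every $\eta\in(0,1)$ and all sufficiently small $\ell>0$, the following hold.*

*(a) Let $\bar x_k$ follow (3) on the same batches, with $P=\operatorname{diag}(1/\kappa_\beta,1,\dots,1)$. For all sufficiently small $\alpha$, with probability at least $1-\eta$,*

$$\|x_k-\bar x_k\|\le\eta\big(\ell(1-\alpha/\kappa_\beta)^k+\sqrt\alpha\big)\qquad\text{for all }k\le\alpha^{-7/5}.$$

*(b) Algorithm 1 has $\underline\kappa\ge(1-\eta)\kappa_\beta$.*

SGD has effective condition number $\kappa$ on this instance, so the speed-up is at most $1/(1-\beta)$.

The guarantee of [1, Theorem 2] concerns $\beta=0$. For small $\alpha$ it has the form

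$$\mathbb E[F(w_k)-F^*]\le(1-c_1\alpha)^k[F(w_0)-F^*]+c_2\alpha .$$

Any such bound gives $\overline\kappa\le8c_2/(c_1N)$. Theorem 1 therefore forces $c_2/c_1\ge\kappa N/8$ on (4), which is exactly the constant of SGD.

**Remark 1.** The choice $H^0=I$ agrees with both scalings discussed in [1]. The classical factor $s^Ty/y^Ty$, computed in the original variables, equals $1$ for every $s\perp e_0$. We may also rotate the problem and rescale the targets so that the batch-gradient covariance has unit diagonal. The ADAM matrix formed from the exact second moments at $w^*$ is then $I$.

### 3.2 High-Dimensional Case

We now allow a general spectrum and spread the noise over many directions.

**Assumption 2.** Consider a sequence of problems satisfying Assumption 1 and the following conditions.

- **A.** $M^0=\gamma M$, where $M=\sum_{i=1}^L\mu_i\Pi_i$ has spectral projections $\Pi_i$. The numbers $\gamma>0$ and $0<\mu_1<\dots<\mu_L$ are fixed.
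- **B.** The norms $\|\xi_k\|$ are uniformly bounded, $\|\Pi_i\xi_k\|\to\sigma_i>0$ in probability, and $\mathbb E[\xi_k\xi_k^T]\to0$ in operator norm.
- **C.** The norms $\|\Pi_ix_0\|$ are fixed, and $\Pi_1x_0\ne0$.

For example, B holds for noise with independent centred coordinates of size $O(d^{-1/2})$ and total variance $\sigma_i^2$ in the $i$th eigenspace.

For fixed $k$ and $\alpha$, the expected loss converges along the sequence (Lemma 5). Its limit is the loss in the deterministic *orthogonal model*. This is the same iteration in a Hilbert space where all vectors $\Pi_ix_0$ and $\Pi_i\xi_k$ are mutually orthogonal and $\|\Pi_i\xi_k\|=\sigma_i$. In this subsection $K(\varepsilon)$ refers to this limit, and $N=\sum_i\sigma_i^2$. SGD preconditioned by $H^0$ has effective condition number

$$\kappa_{\rm SGD}=\frac{\sum_i\mu_i\sigma_i^2}{\mu_1N}.$$

For $0<\beta<1$, define $\vartheta$ and the unique $\delta>0$ by

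$$\vartheta=\frac{1-\beta^{2m-1}}{1+\beta^{2m-1}},\qquad \sum_i\frac{\delta}{\mu_i+\delta}\,\mu_i\sigma_i^2=\vartheta\sum_i\mu_i\sigma_i^2 .\tag{7}$$

Let $\mathcal X_k$ be the span of the $\Pi_ix_0$ and of the $\Pi_i\xi_j$ with $j\le k$. Call a gradient sequence *$\ell$-admissible* if $g_k-\xi_k\in\mathcal X_{k-1}$ and $\|g_k-\xi_k\|\le\ell$ for all $k$. Such a sequence determines the directions $u_k$ through (2).

We say that $P_k=\sum_i\lambda_{k,i}\Pi_i$ is *$\eta$-close* to $P=\sum_i\lambda_i\Pi_i$ if $|\lambda_{k,i}/\lambda_i-1|\le\eta$ for every $i$.

**Lemma 2.** *Let $\eta>0$, and consider either of these cases in the orthogonal model.*

*(a) $\beta=0$, $\gamma$ is arbitrary, $\ell$ is sufficiently small, and $P=\gamma M$.*

*(b) $0<\beta<1$, $\gamma$ is sufficiently small, $\ell=\gamma^2$, and $P=\beta^{1-m}(M+\delta I)^{-1}M$.*

*Then there is a constant $C$ such that every $\ell$-admissible sequence has operators $P_k$, all $\eta$-close to $P$, with*

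$$\sup_{K}\Big\|\sum_{k\le K}(u_k-P_kg_k)\Big\|\le C .$$

In the original variables, with $H^0=\gamma I$, the preconditioner in (b) is $\beta^{1-m}(A+\delta I)^{-1}$. Thus the method applies a Levenberg–Marquardt matrix on average, although each $H_k$ differs from $H^0$ by a matrix of rank at most $2m$. The effect comes from the correlation between the momentum and the stored steps.

**Theorem 2.** *Suppose that Assumption 2 holds. Fix $m\ge1$ and $\eta>0$.*

*(a) If $\beta=0$, then for every $\gamma$ and all sufficiently small $\|x_0\|$, both $\underline\kappa$ and $\overline\kappa$ are within $\eta$ of $\kappa_{\rm SGD}$.*

*(b) If $0<\beta<1$, then for all sufficiently small $\gamma$ and $\|x_0\|\le\gamma^2/2$, both are within $\eta$ of*

$$\kappa_{m,\beta}=\frac{1-\beta^{2m-1}}{1+\beta^{2m-1}}\,\kappa_{\rm SGD}+\frac1N\sum_i\frac{\mu_i\sigma_i^2}{\mu_i+\delta}.\tag{8}$$

*The last term lies in $(0,1)$. If $L\ge2$, then $\kappa_{m,\beta}$ is strictly increasing in $m$.*

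The speed-up $\kappa_{\rm SGD}/\kappa_{m,\beta}$ is therefore below $1/\vartheta$ for every spectrum, and it tends to $1/\vartheta$ as $\kappa_{\rm SGD}\to\infty$. For a fixed spectrum and memory, $\kappa_{m,\beta}\to1$ as $\beta\to1$.

## 4 Numerical Values

The table evaluates the sharp bound $1/\vartheta$ of Theorem 2b. The entries come from the formula, not from experiments.

| Memory $m$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $\beta=0.9$ | 19 | 6.38 | 2.26 | 1.31 | 1.03 |
| $\beta=0.99$ | 199 | 66.3 | 22.1 | 10.5 | 5.17 |

At the usual momentum $0.9$, the customary memories $5$, $10$ and $20$ lose most of the gain available at $m=1$. On instance (4), where the initial matrix matches the curvature of the noisy directions, the bound is $10$ for $\beta=0.9$ and $100$ for $\beta=0.99$, whatever the memory.

## 5 Conclusion

Exact curvature pairs alone cannot give a general guarantee better than that of SGD, even when the memory is proportional to the dimension. Together with momentum they do accelerate SGD. In both regimes solved here, the gain is at most of order $1/(1-\beta)$, and additional memory does not increase it.

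The results concern the last iterate, constant learning rates, a fixed initial matrix and a start near the solution. They do not cover the running ADAM estimate of $H_k^0$. The exact constant for $\beta>0$, a general spectrum and an arbitrary $\gamma$ remains open.

---

## Appendix A. Notation and Auxiliary Lemmas

Write $\omega_j=(1-\beta)\beta^j$, so that $p_k=\sum_{j\le k}\omega_{k-j}g_j$.

We write $X_k\simeq X_k'$ if the partial sums of $X_k-X_k'$ are bounded uniformly in $\alpha$ and in the gradient sequence. Discarding such terms is a standard device in stochastic approximation [13]. A bounded sequence satisfies $X_{k-j}\simeq X_k$, with a bound of order $j$. Hence, for bounded gradients and bounded scalars $c_k$,

$$\hat u_k\simeq u_k,\qquad c_kp_k\simeq\Big(\sum_{j\ge0}\omega_jc_{k+j}\Big)g_k .\tag{9}$$

**Lemma 3.** *Suppose that $cI\preceq P_k\preceq CI$ with $c>0$, and that $X_k\simeq0$. If $E_0=0$ and $E_{k+1}=(I-\alpha P_k)E_k+\alpha X_k$, then $\sup_k\|E_k\|=O(\alpha)$ as $\alpha\to0$.*

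**Lemma 4.** *Let $P=\sum_i\lambda_i\Pi_i$ with $0<\lambda_1\le\dots\le\lambda_L$, let $\Pi_1x_0\neq0$, and put $\sigma_i^2=\mathbb E\|\Pi_i\xi_k\|^2$, with $N>0$. Let $\bar x_k$ follow (3) with deterministic operators $P_k$ that are $\eta$-close to $P$, for a small $\eta>0$. These operators may depend on $\alpha$. Suppose that a method satisfies*

- *$\|x_k-\bar x_k\|=O(\alpha)$ uniformly in $k$, as $\alpha\to0$;*
- *$\mathbb E\|x_k\|^2\ge c\alpha^2$ for all $k\ge1$ and $\alpha>0$.*

*Then its effective condition numbers are both $(1+O(\eta))\sum_i\lambda_i\sigma_i^2/(\lambda_1N)$. The same holds without expectations in the orthogonal model.*

**Lemma 5.** *Under Assumption 2, for fixed $k$ and $\alpha$, $\mathbb E\|x_k\|^2$ converges to its value in the orthogonal model. In that model, for every admissible sequence,*

$$u_k\in(1-\beta)\gamma M\xi_k+\mathcal X_{k-1}.\tag{10}$$

## Appendix B. Proofs

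### B.1 Proof of Lemma 1

The formula for $H_k$ follows from (2), and gives $u_k=p_k-\theta r_kv_k$. For $k\ge1$, $v_k$ is orthogonal to $u_{k-1}$. Therefore

$$\langle v_k,p_{k-1}\rangle=\theta r_{k-1}\langle v_k,v_{k-1}\rangle.$$

Together with $\xi_k\perp e_0$, this proves (5).

On (4), the noise satisfies

$$\langle\xi_j,\xi_k\rangle=\frac{|S_j\cap S_k|}{b^2}-\frac1n,\qquad N=\frac1b-\frac1n,\qquad \mathbb E[\xi_k\xi_k^T]\preceq\frac{N}{n-1}I\preceq\frac1{bn}I .$$

Let $\bar p_k=\sum_{j\le k}\omega_{k-j}\xi_j$. Dropping the nonnegative intersection terms with distinct time indices gives, for every sequence of batches,

$$\|\bar p_k\|^2\ge(1-\beta^{2k+2})\Big(\frac{1-\beta}{b(1+\beta)}-\frac1n\Big)\ge(1-\beta^{2k+2})\frac{1-\beta}{2b(1+\beta)}.$$

This bound is always positive. It is at least $(1-\beta)/(4b)$ from some index $k_1$ on.

Since $\bar p_k\perp e_0$, the number $|\langle\nu_k,e_0\rangle|$ is at most the sine of the angle between $u_k$ and $\bar p_k$. With $X_k=\sum_{j\le k}\omega_{k-j}\|x_j\|^2$, we obtain

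$$\langle\nu_k,e_0\rangle^2\le\frac{\|u_k-\bar p_k\|^2}{\|\bar p_k\|^2},\qquad \|u_k-\bar p_k\|^2\le2(r_k^2+X_k).\tag{11}$$

For any $v$, the decomposition $Q_jv-e_0=Q_j(v-e_0)-\langle\nu_j,e_0\rangle\nu_j$ is orthogonal. Applying it $m_k$ times gives

$$\|\tilde v_k\|^2\le\sum_{j=1}^{m_k}\langle\nu_{k-j},e_0\rangle^2\le\frac{8b}{1-\beta}\sum_{j=1}^{m_k}(r_{k-j}^2+X_{k-j}).\tag{12}$$

The second inequality holds for $k\ge k_1+m$, and with a larger constant for smaller $k$.

The vectors $v_k$ and $x_k$ are $\mathcal F_{k-1}$-measurable, and $\|v_k\|\le1$. By (5) and convexity,

$$\mathbb E[r_k^2\mid\mathcal F_{k-1}]\le\beta r_{k-1}^2+(1-\beta)\|x_k\|^2+\frac{(1-\beta)^2}{bn}\|\tilde v_k\|^2 .$$

Insert (12), multiply by $1_{k<\tau}$, and use $1_{k<\tau}\le1_{j<\tau}$ for $j\le k$. This gives a linear recursive inequality for $\mathbb E[r_k^21_{k<\tau}]$. For $k\ge k_1+m$, its coefficients sum to at most

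$$\beta+(1-\beta)\frac{8m}{n}<1.$$

Its impulse response therefore decays geometrically, as do the weights in $X_k$. This proves (6) for $r_k$, and (12) gives it for $\tilde v_k$. ∎

### B.2 Proof of Theorem 1

Take $\ell\le1$. Constants may depend on $\kappa,\beta,m,b,n$, but not on $\alpha,k,\ell,\eta$.

**Boundedness.** We have $\kappa^{-1}I\preceq H_k\preceq I$. The vector $\hat p_k=p_k/(1-\beta^{k+1})$ is a convex combination of $g_0,\dots,g_k$, in which $g_j$ has weight at most $\beta^{k-j}$.

Suppose that $\|x_j\|\le2\kappa$ for $j\le k$. Then all steps so far have length $O(\alpha)$, so $\|\hat p_k-x_k\|\le1+O(\alpha)\le2$. Consequently

$$\|x_{k+1}\|\le(1-\alpha/\kappa)2\kappa+2\alpha=2\kappa.$$

For small $\alpha$, all of $x_k,p_k,u_k,r_k$ are therefore uniformly bounded.

**Part (a).** Put

$$\zeta_k=\langle\tilde v_k,\xi_k\rangle,\qquad W_k=r_k^2+r_{k-1}^2+\|\tilde v_k\|^2+\|\tilde v_{k-1}\|^2+\|x_k\|^2 .$$

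Since $|\langle v_k,v_{k-1}\rangle-1|\le\|\tilde v_k\|+\|\tilde v_{k-1}\|$, equation (5) yields

$$(1-\beta\theta)r_k\simeq(1-\beta)(\langle e_0,x_k\rangle+\zeta_k)+O(W_k).$$

Also $u_k=p_k-\theta r_ke_0+O(W_k)$ and $1-\theta(1-\beta)/(1-\beta\theta)=1/\kappa_\beta$. By (9),

$$\hat u_k\simeq Pg_k-(1-1/\kappa_\beta)\zeta_ke_0+O(W_k).$$

Let $q=1-\alpha/\kappa_\beta$, $Y_k=\ell q^k$ and $B_k=Y_k+\sqrt\alpha$. Subtracting (3) and using Lemma 3 gives

$$\|x_k-\bar x_k\|\le C\alpha\Big(1+\Big|\sum_{j<k}q^{k-1-j}\zeta_j\Big|+\sum_{j<k}q^{k-1-j}W_j\Big).$$

The weights $q^{k-1-j}B_{j+1}$ increase with $j$ and are at most $B_k$. Summation by parts then gives

$$\frac{\|x_k-\bar x_k\|}{B_k}\le C\sqrt\alpha+C\alpha\max_{l\le k}\Big|\sum_{j<l}\frac{\zeta_j}{B_{j+1}}\Big|+C\alpha\sum_{j<k}\frac{W_j}{B_{j+1}}.\tag{13}$$

Set $T=\lfloor\alpha^{-7/5}\rfloor$ and $\mathcal L=\log(1/\alpha)$. Let $\tau$ be the first $k$ with $\|x_k\|>2(Y_k+\sqrt\alpha\,\mathcal L)$. By (6),

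$$\mathbb E[(W_j+\zeta_j^2)1_{j<\tau}]\le C(Y_j^2+\alpha\mathcal L^2).$$

The variables $\zeta_j1_{j<\tau}$ are martingale differences. By Doob's inequality, the right side of (13) at $k=\tau\wedge T$ has expectation at most

$$C\big(\sqrt\alpha+\alpha\mathcal L\sqrt T+\ell+\alpha^{3/2}\mathcal L^2T\big)=C\ell+o(1).$$

That right side is nondecreasing in $k$. For small $\ell$ and $\alpha$, Markov's inequality shows that it is at most $\eta$ for all $k\le\tau\wedge T$, with probability at least $1-\eta/2$.

Each coordinate of

$$\bar x_k-Y_ke_0=-\alpha\sum_{j<k}(1-\alpha)^{k-1-j}\xi_j$$

is sub-Gaussian with variance proxy $O(\alpha)$. By Hoeffding's inequality and a union bound, $\|\bar x_k\|\le Y_k+\sqrt\alpha\,\mathcal L$ for all $k\le T$, with probability $1-o(1)$. On the intersection of the two events, $\tau\le T$ is impossible. This proves (a).

**Part (b).** Suppose that $\mathbb E\|x_k\|^2\le2\varepsilon$, where $k$ and $\alpha$ depend on $\varepsilon\to0$. Then $k\ge1$, and the conditional variance of the last step gives

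$$2\varepsilon\ge\alpha^2(1-\beta)^2N/\kappa^2.$$

Thus $\alpha\to0$. Steps have length $O(\alpha)$, so $k\ge c\ell/\alpha$, and $\|x_j\|_{L^2}\le\sqrt{2\varepsilon}+C\alpha(k-j)$ for $j\le k$.

We first improve the bound on $\alpha$. Let $J=\lfloor c'\alpha^{-2/3}\rfloor$. For $k-J\le j<k$, estimates (11) and (6), with $\tau=\infty$, give

$$\|u_j-\bar p_j\|_{L^2}\le C(\sqrt\varepsilon+\alpha J).$$

We have $\hat u_j\simeq\xi_j+(u_j-\bar p_j)$, and the last $J$ noise vectors are centred and independent of $x_{k-J}$. Hence

$$\sqrt{2\varepsilon}\ge\alpha\sqrt{JN}-C\alpha(1+J\sqrt\varepsilon+\alpha J^2).$$

For a small constant $c'$ this implies $\varepsilon\ge c\alpha^{4/3}$, so $T\ge c\varepsilon^{-21/20}$. If $k>T$, the claimed lower bound follows.

Now let $k\le T$. We have $\|\bar x_k\|_{L^4}\le CB_k$ and

$$\mathbb E\|\bar x_k\|^2=Y_k^2+\frac{\alpha N}{2-\alpha}\big(1-(1-\alpha)^{2k}\big).$$

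Use (a) on its good event and Hölder's inequality on the complement. This gives

$$\sqrt{2\varepsilon}\ge\|\bar x_k\|_{L^2}-C\eta^{1/4}B_k.$$

For small $\eta$ it follows that $Y_k\to0$, hence $\alpha k\to\infty$, and then

$$2\varepsilon\ge(1-C\eta^{1/4})(Y_k^2+\alpha N/2).$$

Therefore $\alpha\le(1+C\eta^{1/4})4\varepsilon/N$ and $2\alpha k/\kappa_\beta\ge(1-o(1))\log(1/\varepsilon)$. Together these give $\underline\kappa\ge(1-C\eta^{1/4})\kappa_\beta$. Applying the argument with a smaller $\eta$ proves (b). ∎

### B.3 Proof of Lemma 2(a)

The vectors $\xi_k$ and $M\xi_k$ are orthogonal to all stored steps, so $H_k\xi_k=\gamma M\xi_k$. Thus

$$u_k=\gamma Mg_k+(H_k-\gamma M)(g_k-\xi_k).$$

Expand the projections in (2). The last term becomes a combination of the $\nu_{k-j}$ and $M\nu_{k-j}$ with coefficients $O(\ell)$. By (10), the norms $\|u_j\|$ are bounded below. After projecting on the $i$th eigenspace we therefore have

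$$u_k=\gamma\mu_ig_k+\sum_{j=1}^{m_k}c_{k,j}u_{k-j},\qquad c_{k,j}=O(\ell).$$

By contraction in $\ell^\infty$, the equation $Z_k=1+\sum_{j=1}^mc_{k+j,j}Z_{k+j}$ has a solution $Z_k=1+O(\ell)$. Shifting indices gives

$$Z_k\gamma\mu_ig_k=Z_ku_k-\sum_jZ_kc_{k,j}u_{k-j}\simeq u_k .$$

Take $\lambda_{k,i}=Z_k\gamma\mu_i$. ∎

### B.4 Proof of Lemma 2(b)

Put $h=\sqrt\gamma$, $\rho=\beta^{m-1}$ and $\Gamma=\sum_i\mu_i\sigma_i^2$. Constants in $O(\cdot)$ depend only on $m,\beta,\mu_i,\sigma_i$, while those in $\simeq$ may also depend on $h$ and $\eta$.

From Step 2 on, statements hold for all $k$ beyond a threshold that may depend on $h$, but not on the admissible sequence. We write $X_k=o(1)$ if $\lim_{h\to0}\limsup_{k\to\infty}\sup|X_k|=0$, the supremum being over admissible sequences.

For $k\ge1$ define

$$D_k=\frac{\nu_k-\nu_{k-1}}h,\qquad a_k=\frac{\langle\nu_{k-1},p_k\rangle}h,\qquad \hat a_k=\frac{\|u_k\|}h,\qquad\psi_k=\langle D_k,p_k\rangle .$$

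Admissibility and orthogonality imply

$$\langle v,p_k\rangle=\beta^{k-l}\langle v,p_l\rangle+O(h^4\|v\|)\qquad(v\in\mathcal X_l,\ l\le k).\tag{14}$$

In particular, $c/h\le a_1\le C/h$ and

$$a_{k+1}=\beta(a_k+\psi_k)+O(h^3).\tag{15}$$

Let $\tilde D_{k,j}=Q_{k-1}\cdots Q_{k-j}D_{k-j}$. Telescope $I-R_k^TR_k$ in (2), and use $Q_l\nu_{l-1}=-hQ_lD_l$. This gives

$$u_k=ha_k\nu_{k-1}+h^2q_k,\qquad q_k=\sum_{j=1}^{m_k-1}\langle\tilde D_{k,j},p_k\rangle\tilde D_{k,j}+R_k^TMR_kp_k,\tag{16}$$

where $q_k\perp\nu_{k-1}$. Applying the projections one at a time also gives

$$R_kp_k=p_k-ha_k\nu_{k-1}+h\sum_{j=1}^{m_k-1}\langle\tilde D_{k,j},p_k\rangle\nu_{k-j-1}.\tag{17}$$

**Step 1: a priori bounds.** Since $R_kp_k\in(1-\beta)\xi_k+\mathcal X_{k-1}$,

$$\langle R_kp_k,MR_kp_k\rangle\ge c_0:=(1-\beta)^2\Gamma.$$

Also $\|R_k^TMR_kp_k\|\le C_0:=\mu_L(\sqrt N+1)$. Set $c_1=\beta\sqrt{c_0}$ and $B=2C_0/(\beta^mc_1)$. We claim that for small $h$ and all $k\ge1$,

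$$a_k\ge c_1,\qquad\psi_k\ge0,\qquad\|D_k\|\le B.$$

Assume the first bound through time $k$ and the other two before time $k$. We have $\langle\nu_l,D_l\rangle=h\|D_l\|^2/2$, and the stored $\nu$'s differ by $O(h)$. Thus each $D_{k-j}$ in (16) has inner product $O(h)$ with every stored $\nu$. It follows that

$$\tilde D_{k,j}=D_{k-j}+\sum_{l=1}^jO(h)\,\nu_{k-l},\qquad\langle\tilde D_{k,j},p_k\rangle=\beta^j\psi_{k-j}+O(h),\tag{18}$$

with scalar coefficients.

Let $\Sigma_k=\sum_{j=1}^{m_k-1}\beta^j\psi_{k-j}$. For small $h$, equations (15), (16) and (18) give

$$\|q_k\|\le B\Sigma_k+2C_0=O(1),\qquad a_k\ge\Sigma_k+\beta^mc_1.$$

The chord between $\nu_k$ and $\nu_{k-1}$ is at most the tangent of their angle. Hence $\|D_k\|\le\|q_k\|/a_k\le B$.

By (16), $\hat a_k^2=a_k^2+h^2\|q_k\|^2$, so $0\le a_k(\hat a_k-a_k)=O(h^2)$. Moreover,

$$\hat a_kD_k=q_k-h^{-1}(\hat a_k-a_k)\nu_{k-1}.\tag{19}$$

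Taking the inner product with $p_k$ yields

$$a_k\psi_k=\langle R_kp_k,MR_kp_k\rangle+\sum_{j=1}^{m_k-1}\beta^{2j}\psi_{k-j}^2+O(h).\tag{20}$$

Thus $a_k\psi_k\ge c_0/2$. By (15), $a_{k+1}\ge\beta\sqrt{2c_0}-O(h^3)\ge c_1$. This closes the induction.

**Step 2: the scalars converge.** For large $k$, equation (15) gives $a_k=O(1)$. So $\psi_k$ is bounded above and away from zero. By (17), $R_kp_k=p_k+O(h)$, and hence

$$\langle R_kp_k,MR_kp_k\rangle=\tfrac{1-\beta}{1+\beta}\Gamma+o(1).$$

The positive constant solution of the limiting equations (15) and (20) is

$$a_*^2=\frac{\beta\,\Gamma}{1+\beta^{2m-1}},\qquad\psi_*=\frac{1-\beta}{\beta}a_*.\tag{21}$$

We show that $\psi_k=\psi_*+o(1)$. Take any sequence $h\to0$, admissible gradients, and times $k_h$ growing sufficiently fast. Along a subsequence, $\psi_{k_h+l}/\psi_*\to t_l$ for every $l\in\mathbb Z$. The $t_l$ lie in a fixed compact subset of $(0,\infty)$. With $\iota_j=\beta^j1_{j<m}$, they satisfy

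$$t_l\sum_{j\ge1}\beta^jt_{l-j}=\sum_{j\ge1}\beta^jt_{l-j}\Big(\frac{1-\iota_j}{t_{l-j}}+\iota_jt_{l-j}\Big).\tag{22}$$

The set of solutions of (22) with values in that compact set is shift invariant and compact in the product topology. Choose a solution that maximizes $\bar t=\max(t_0,1/t_0)$.

Every bracket in (22) lies in $[1/\bar t,\bar t]$. The endpoint $t_0$ is an average of these brackets with positive weights, so each bracket equals $t_0$. As $\iota_j<1$, this forces $t_{-j}=1/t_0$ for all $j\ge1$. The same argument at $l=-1$ gives $t_{-2}=t_0$. Hence $\bar t=1$.

Therefore $\psi_k=\psi_*+o(1)$, and both $a_k$ and $\hat a_k$ equal $a_*+o(1)$.

**Step 3: an exact linear recursion.** The vector $R_k^TMR_kp_k-MR_kp_k$ is a combination of the stored $\nu$'s with coefficients $O(1)$. Substitute this, (17) and (18) into (16) and (19), and write

$$\nu_{k-j}=\nu_{k-1}-h(D_{k-1}+\dots+D_{k-j+1}).$$

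We obtain

$$D_k=\sum_{j=1}^{m-1}\Phi_{k,j}D_{k-j}+\hat a_k^{-1}Mp_k-h\rho_k(M+\delta_kI)\nu_{k-1}.\tag{23}$$

Here the scalar $\delta_k$ collects all multiples of $\nu_{k-1}$, and

$$\Phi_{k,j}=(\phi_j+o(1))I+O(h^2)M,\qquad\phi_j=(1-\beta)\beta^{j-1},$$

$$\rho_k=(a_k-\Sigma_k+O(h))/\hat a_k=\rho+o(1).$$

Note that $\sum_{j=1}^{m-1}\phi_j=1-\rho<1$.

Iterating (14) gives

$$h^{-1}\langle\Pi_i\nu_k,p_k\rangle=\sum_{j=0}^{k-1}\beta^j\langle\Pi_iD_{k-j},p_{k-j}\rangle+O(\beta^k/h+h^3).\tag{24}$$

Thus $\langle Mp_k,\nu_{k-1}\rangle=O(h)$. Also $\langle D_{k-j},\nu_{k-1}\rangle=O(h)$ for $0\le j<m$. Taking the inner product of (23) with $\nu_{k-1}$ now shows that $\delta_k=O(1)$.

**Step 4: the damping converges.** The last term of (23) is $O(h)$, and the remaining recursion is a contraction. Hence

$$\Pi_iD_k=\mu_i\sum_{l=0}^k\chi_l\Pi_i\xi_{k-l}+o(1),\qquad\sum_l\chi_lz^l=\frac{1-\beta}{a_*(1-\beta z)(1-\phi(z))},\tag{25}$$

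where $\phi(z)=\sum_{j=1}^{m-1}\phi_jz^j$.

Define $V_{k,i}=\|\Pi_i\nu_k\|^2$ and

$$U_{k,i}=h^{-2}(V_{k,i}-V_{k-1,i})=h^{-1}\langle\Pi_iD_k,\nu_k+\nu_{k-1}\rangle .$$

Take the inner product of (23) with $h^{-1}\Pi_i(\nu_k+\nu_{k-1})$. Use (24) for the term containing $p_k$, and for the terms containing $D_{k-j}$ use

$$h^{-1}\langle\Pi_iD_{k-j},\nu_k+\nu_{k-1}\rangle=U_{k-j,i}+\sum_{l=0}^{j-1}\langle\Pi_iD_{k-j},D_{k-l}+D_{k-l-1}\rangle.$$

By (25), the inner products among the $D$'s and $p$'s contribute $c_*\mu_i^2\sigma_i^2+o(1)$, for a constant $c_*$ independent of $i$ and $k$. Thus

$$U_{k,i}=\sum_{j=1}^{m-1}(\phi_j+o(1))U_{k-j,i}+c_*\mu_i^2\sigma_i^2-2\rho(\mu_i+\delta_k)V_{k,i}+o(1).\tag{26}$$

To identify $c_*$, apply the same identities to $\bar D_k=\sum_{l\le k}\chi_l\bar\xi_{k-l}$ and $\bar\nu_k=\sum_{j\le k}\bar D_j$, where the $\bar\xi_j$ are orthonormal. This sequence solves the constant-coefficient version of (23) with $M=I$, $h=1$ and no last term. Its increments $\bar U_k=\|\bar\nu_k\|^2-\|\bar\nu_{k-1}\|^2$ therefore satisfy $\bar U_k-\sum_j\phi_j\bar U_{k-j}\to c_*$. Direct calculation gives

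$$\bar U_k=(\chi_0+\dots+\chi_k)^2\to(\rho a_*)^{-2}.$$

So $c_*\mu_i^2\sigma_i^2=\rho\pi_i$, where $\pi_i=\mu_i^2\sigma_i^2/(\rho a_*)^2$.

By contraction, (26) gives $U_{k,i}=O(1)$, so its coefficient errors can be moved into the final $o(1)$. Let $G=\pi\mathbf 1^T-2\operatorname{diag}(\mu_i)$. Sum (26) over $i$, using $\sum_iV_{k,i}=1$ and $\sum_iU_{k,i}=0$. This gives

$$2\delta_k=\mathbf 1^TGV_k+o(1).\tag{27}$$

The vector $V_k$ changes by $O(h^2)$ per step. Solving the stable recursion (26) therefore gives

$$V_k-V_{k-1}=h^2\big(GV_k-(\mathbf 1^TGV_k)V_k+o(1)\big).$$

This is a perturbed Euler scheme for the flow $V(t)=e^{tG}V(0)/\mathbf 1^Te^{tG}V(0)$ on the simplex. The matrix $e^{G}$ has positive entries. By the Perron–Frobenius theorem, the flow converges to the normalized positive eigenvector $V^*$, uniformly in $V(0)$. Apply Grönwall's inequality on the last $\lfloor t/h^2\rfloor$ steps, with $t$ large and fixed. It follows that $V_k=V^*+o(1)$.

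Write the corresponding eigenvalue as $2\delta'$. Then $V_i^*=\pi_i/(2(\mu_i+\delta'))$ and $\delta'>-\mu_1$. By (21), the condition $\sum_iV_i^*=1$ reads

$$\sum_i\frac{\mu_i^2\sigma_i^2}{\mu_i+\delta'}=2\rho^2a_*^2=\frac{2\beta^{2m-1}}{1+\beta^{2m-1}}\Gamma=(1-\vartheta)\Gamma .$$

The left side is decreasing on $(-\mu_1,\infty)$, and the equation is equivalent to (7). Hence $\delta'=\delta$, and (27) gives $\delta_k=\delta+o(1)$.

**Step 5: summing the directions.** Project all vectors on the $i$th eigenspace. There $\Phi_{k,j}$ is a scalar $\phi_{k,j}=\phi_j+o(1)$. Put

$$\Lambda_k=\rho_k(\mu_i+\delta_k)=\Lambda+o(1),\qquad\Lambda=\rho(\mu_i+\delta).$$

For a bounded scalar sequence $Z$, let $Z_k'=Z_k-\sum_j\phi_{k+j,j}Z_{k+j}$. Multiply (23) by $Z_k$ and shift indices:

$$Z_k\hat a_k^{-1}\mu_ip_k\simeq Z_k'D_k+h\Lambda_{k+1}Z_{k+1}\nu_k\simeq h^{-1}\big(Z_k'-Z_{k+1}'+h^2\Lambda_{k+1}Z_{k+1}\big)\nu_k.$$

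The last expression equals $u_k=h\hat a_k\nu_k$ provided that

$$Z_k'-Z_{k+1}'+h^2\Lambda_{k+1}Z_{k+1}=h^2\hat a_k.\tag{28}$$

We solve (28) in $\ell^\infty(\{k\ge k_0\})$ for a large $k_0$. Let $\mathsf S$ be the forward shift. The operator on the left is

$$f(\mathsf S)+(I-\mathsf S)\mathcal E_1+h^2\mathcal E_2,\qquad f(z)=(1-z)(1-\phi(z))+h^2\Lambda z,$$

where $\|\mathcal E_1\|$ and $\|\mathcal E_2\|$ are $o(1)$.

Factor $f(z)=(z_h-z)f_h(z)$, where $z_h=1+h^2\Lambda/\rho+O(h^4)$ and $f_h\to1-\phi$ coefficientwise. Since $\|\phi(\mathsf S)\|\le1-\rho$, Neumann series give

$$\|f_h(\mathsf S)^{-1}\|=O(1),\qquad\|(z_h-\mathsf S)^{-1}\|\le\frac1{z_h-1},\qquad\|(z_h-\mathsf S)^{-1}(I-\mathsf S)\|\le2.$$

After multiplication by $f(\mathsf S)^{-1}$, the operator in (28) becomes $I+o(1)$. Since $f(1)=h^2\Lambda$, the right side becomes $a_*/\Lambda+o(1)$. So (28) has a solution $Z_k=a_*/\Lambda+o(1)$.

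It follows that $u_k\simeq(\mu_i/\Lambda+o(1))p_k$. By (9), $u_k\simeq\lambda_{k,i}g_k$ with

$$\lambda_{k,i}=\beta^{1-m}\frac{\mu_i}{\mu_i+\delta}+o(1).$$

For the finitely many $k<k_0$, take $P_k=P$. This changes the partial sums by a bounded amount. ∎

### B.5 Proof of Theorem 2

Take $\ell$ and $P$ from Lemma 2, and let $\|x_0\|\le\ell/2$. Run the orthogonal model with $g_k=\xi_k+[x_k]$, where $[\cdot]$ is the radial projection onto the ball of radius $\ell$. This sequence is admissible, so Lemma 2 and (9) give $\hat u_k\simeq P_kg_k$.

Let $\bar x_k$ follow (3) with these $P_k$. By Lemma 3, $\|x_k-\bar x_k\|=O(\alpha)$ up to and including the first time that $\|x_k\|>\ell$. Equation (29) below gives $\|\bar x_k\|\le\ell/2+O(\sqrt\alpha)$. For small $\alpha$ the projection is therefore never active, and the run is that of Algorithm 1.

For every $\alpha$ and $k\ge1$, (10) gives $\|x_k\|\ge c\alpha$. Lemma 4 now applies, with an arbitrarily small closeness parameter.

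In case (a), $\lambda_i=\gamma\mu_i$, and the resulting value is $\kappa_{\rm SGD}$. In case (b), it is

$$\frac{\mu_1+\delta}{\mu_1N}\sum_i\frac{\mu_i\sigma_i^2}{\mu_i+\delta},$$

which equals (8) by (7).

Finally, $\vartheta$ increases strictly with $m$, and $\delta$ increases strictly with $\vartheta$. Each ratio $(\mu_1+\delta)/(\mu_i+\delta)$ with $i\ge2$ increases strictly with $\delta$. This proves the monotonicity. ∎

### B.6 Proofs of Lemmas 3–5

**Lemma 3.** The vector $\tilde E_k=E_k-\alpha\sum_{j<k}X_j$ is within $O(\alpha)$ of $E_k$. It satisfies $\|\tilde E_{k+1}\|\le(1-c\alpha)\|\tilde E_k\|+O(\alpha^2)$, so it is $O(\alpha)$. ∎

**Lemma 4.** In each eigenspace,

$$\mathbb E\|\Pi_i\bar x_{k+1}\|^2=(1-\alpha\lambda_{k,i})^2\,\mathbb E\|\Pi_i\bar x_k\|^2+\alpha^2\lambda_{k,i}^2\sigma_i^2.$$

This is a convex combination of the previous value and $\alpha\lambda_{k,i}\sigma_i^2/(2-\alpha\lambda_{k,i})$. For small $\alpha$ it follows that

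$$\mathbb E\|\Pi_i\bar x_k\|^2=\varsigma_{k,i}\|\Pi_ix_0\|^2+(1-\varsigma_{k,i})(1+O(\eta))\frac{\alpha\lambda_i\sigma_i^2}2,\tag{29}$$

where $\varsigma_{k,i}=\exp\big(-2\alpha k\lambda_i(1+O(\eta))\big)$.

Reaching accuracy $\varepsilon$ forces $\alpha=O(\sqrt\varepsilon)$, and hence $\mathbb E\|\bar x_k\|^2=O(\varepsilon)$. By (29), $\varsigma_{k,1}=O(\varepsilon)$. Then all $\varsigma_{k,i}\to0$ and $\alpha=O(\varepsilon)$, so the difference between $x_k$ and $\bar x_k$ is $o(\sqrt\varepsilon)$. Equation (29) now requires

$$\alpha\le(1+O(\eta))\frac{4\varepsilon}{\sum_i\lambda_i\sigma_i^2},\qquad2\alpha k\lambda_1\ge(1-O(\eta))\log(1/\varepsilon).$$

Conversely, by (29), it suffices to take $\alpha=(1-C\eta)4\varepsilon/\sum_i\lambda_i\sigma_i^2$ and $2\alpha k\lambda_1\ge(1+C\eta)\log(1/\varepsilon)$, with $C$ large. ∎

**Lemma 5.** In the orthogonal model, induction shows that the stored steps lie in $\mathcal X_{k-1}$. This space is invariant under $M$ and $H_k$, and it is orthogonal to $\xi_k$ and $M\xi_k$. Hence $H_k\xi_k=\gamma M\xi_k$, which proves (10). The argument uses only $g_j-\xi_j\in\mathcal X_{j-1}$, so it also applies to the run of Algorithm 1 for every $\alpha$. In particular, $u_k\ne0$.

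Under Assumption 2, inner products between distinct members of the finite family $\{\Pi_ix_0,\Pi_i\xi_j:j<k\}$ have second moments $O(\|\mathbb E[\xi_0\xi_0^T]\|)$. The Gram matrix of this family therefore converges in probability to that of the orthogonal model.

By (2), $\|x_k\|^2$ is a rational function of this Gram matrix, and the only divisions are by the numbers $\|u_j\|^2$. It is thus continuous at the limit. It is also uniformly bounded, because $\|H_j\|\le\max(1,\gamma\mu_L)$. Its expectation therefore converges. ∎
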